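# Quantum filtering of `alldifferent` with $\tilde O(|X|\sqrt{|V|})$ gates and oracle queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering the `alldifferent` constraint is a basic inference task in constraint programming. For variables $X$, values $V$ and variable-value pairs $E$, Booth et al. gave a quantum algorithm with running time $\tilde O(\sqrt{|X||V||E|})$ that keeps its input and its working data in quantum random access memory (QRAM). Given oracle access to the domains, we find a solution and a compact description of the domain-consistent domains, with bounded error, using $\tilde O(|X|\sqrt{|V|})$ queries, elementary gates and classical operations in total. No QRAM is needed beyond whatever implements the oracle. For a membership oracle, the bound is optimal up to polylogarithmic factors among algorithms that return a solution. The set $R$ of removed pairs can be listed at cost $\tilde O(\sqrt{|X||V|(|X|+|R|)})$. The main tool is an interior-point method for bipartite matching in which a short run of steps appreciably disturbs only the edges at a few vertices.

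## 1 Introduction

A constraint programming (CP) solver alternates between branching and inference. During inference, each constraint deletes the domain values that cannot be extended to a solution of that constraint. For `alldifferent`, this means finding the edges of a bipartite graph $G=(X,V,E)$ that lie in no matching covering $X$ [2].

Booth, O'Gorman, Marshall, Hadfield and Rieffel [1] solved this problem in quantum time $\tilde O(\sqrt{|X||V||E|})$. That bound is never below $|E|$, and a classical $|E|^{1+o(1)}$-time algorithm has since become available [7]. Quantum query bounds of $\tilde O(|V|^{3/2})$ are known for matching [8, 9], but they do not count the computation between queries.

There is also the question of memory. A quantum search for an unvisited neighbor consults the algorithm's own tables in superposition. Without QRAM, each such consultation takes a number of gates linear in the size of the table. This cost arises even when a small circuit specifies the domains.

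In this paper we lower the running time and remove the need for QRAM as working memory. *Cost* will mean the total number of oracle queries, one- and two-qubit gates, and classical operations. We assume $|X|\le|V|$, since otherwise there is no solution, and $\tilde O$ hides factors polylogarithmic in $|V|$. Our contributions are the following.

i. We give a bounded-error algorithm for domain consistency of `alldifferent` with cost $\tilde O(|X|\sqrt{|V|})$ on $\tilde O(|X|)$ qubits, given an adjacency matrix oracle or a two-sided adjacency list oracle. It returns a maximum matching and a table of $\tilde O(|X|)$ numbers that determines the filtered domains. The bound improves on [1] by a factor of $\sqrt{|E|/|X|}$. Listing the removed edges $R$ brings the cost to $\tilde O(\sqrt{|X||V|(|X|+|R|)})$, on $\tilde O(|X|+|R|)$ qubits.

ii. When queries may be made in parallel, the table is computed in depth $\tilde O(\sqrt{|V|})$, including the classical processing.

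iii. In the matrix model, returning a solution takes $\Omega(|X|\sqrt{|V|})$ queries, by a standard adversary argument. The cost in (i) is therefore optimal in that model up to polylogarithmic factors, even against algorithms with free QRAM.

The hidden polylogarithmic factors are large, and our claims are asymptotic.

Section 2 gives the CP background, Section 3 discusses earlier work, and Section 4 describes the model and our one quantum subroutine. Section 5 presents the algorithm and Section 6 concludes. The appendices contain the matrix estimates and the classical implementation of a step.

## 2 Constraint programming background

The constraint `alldifferent`$(X)$ asks for pairwise distinct values for the variables in $X$. Its *variable-value graph* $G=(X,V,E)$ has an edge $xv$ when $v$ is in the domain of $x$. Solutions are the matchings that cover $X$.

**Definition 2.1 (Domain consistency).** An edge is *supported* if some solution contains it. A filtering algorithm enforces domain consistency if it either reports correctly that there is no solution or identifies the set $R$ of unsupported edges.

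We will work with vertex covers. A vector $y\in\{0,1\}^{X\cup V}$ with $y_x\ge y_v$ on every edge encodes the cover $\{x:y_x=1\}\cup\{v:y_v=0\}$, whose size is

$$c(y)=\sum_{x}y_x+\sum_v(1-y_v).$$

By König's theorem, the minimum of $c$ over covers equals the size $\mathrm{opt}$ of a maximum matching.

An edge lies in no maximum matching if and only if some minimum cover contains both its ends. Indeed, a minimum cover contains exactly one end of each edge of a maximum matching. Conversely, if $xv$ is in no maximum matching, deleting $x$ and $v$ lowers $\mathrm{opt}$ by two, and we can add both to a minimum cover of the remaining graph.

## 3 Related work

Régin [2] reduced domain consistency to one maximum matching computation and linear additional work. Booth et al. [1] accelerated this reduction with Dörn's quantum matching algorithm [3], which followed that of Ambainis and Špalek [4]. Classically, the Hopcroft–Karp bound [5] was improved to $\tilde O(|E|+|V|^{3/2})$ [6] and to $|E|^{1+o(1)}$ [7]. For $|V|=O(|X|)$, our cost is polynomially smaller than these whenever $|E|\ge|X|^{3/2+\Omega(1)}$. On sparse adjacency lists the classical algorithm remains faster.

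The closest quantum result is due to Blikstad et al. [8], who find a maximum bipartite matching with $\tilde O(|V|^{3/2})$ matrix queries by a cutting-plane method. Lu et al. [9] recently reached the same query exponent for general graphs. Neither paper gives a corresponding time bound. Mirsohi et al. [10] study quantum time for weighted matching, with a bound that is not sublinear in the number of edges. For $|V|=|X|$, even deciding satisfiability takes $\Omega(|V|^{3/2})$ matrix queries [11, 12].

Several of our ingredients come from earlier work.

- Parallel Grover searches for many items appear in [14]. Beals et al. [13] showed how such searches can share the cost of memory access.
- Lee and Sidford [15] introduced path following with changing weights, controlled by an exponential potential in a mixed norm. Lazy updates on dyadic time scales are standard in this area [6]. Apers and Gribling [16] gave a quantum interior-point method that uses QRAM.
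- Matrix-exponential embeddings come from graph partitioning [17, 18].
- Random exponential shifts are used in [19], and hashing with limited independence is used for quantum sparsification in [20].
- Our selection of values follows Clarkson's sampling method [21].
- German et al. [22] obtained complete filtering from a single linear program.

The new ingredient is the barrier of Section 5.1, together with its locality and stability properties (Lemmas 5.4 and 5.5).

## 4 Quantum resources and data access

The input is given by one of two oracles.

**Adjacency matrix model.** A query $(x,v)$ returns whether $xv\in E$.

**Adjacency list model.** A query $(u,j)$, with $u\in X\cup V$, returns the $j$th neighbor of $u$ or a null symbol.

Both arguments may be in superposition, and a query counts as one gate. If the oracle is a circuit with $g$ gates, our gate counts are multiplied by at most $g$. If the domains are unstructured stored data, implementing the oracle is a separate cost that we do not address.

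A classical parallel random-access machine prepares the circuits and reads their outcomes. Gates and queries on disjoint qubits may act simultaneously. Classical arithmetic uses polylogarithmically many bits. All quantities in the iteration are polynomially bounded and are needed only to inverse-polynomial accuracy, so we suppress rounding.

Assume $|V|\ge2$. Fix $n=\Theta(|X|\log^3|V|)$, with a sufficiently large implied constant, and put $\ell=\lceil\log_2n\rceil$. "With high probability" means with failure probability $n^{-C}$ for a constant $C$ of our choice. We use four known facts.

**(F1)** There is a reversible circuit of size $\tilde O(r)$ and polylogarithmic depth that makes $r$ simultaneous lookups in a table of $\tilde O(r)$ words [13, Theorem 5]. The same bounds hold for evaluating a polynomial of degree $\tilde O(r)$ at $r$ points of a binary field of polynomial size. The standard remainder tree [23, Ch. 10] does this without branching. A random polynomial of degree less than $r$ has $r$-wise independent values.

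**(F2)** Let $Z$ be a sum of $r$-wise independent indicators. If $\mathbb EZ\le r/2$, then $\Pr[Z>r]\le2^{-\Omega(r)}$. If $\mathbb EZ\ge r/16$, then $\Pr[Z=0]\le2^{-\Omega(r)}$. Both follow by taking $k\approx r/100$ in the inequality $\Pr[|Z-\mathbb EZ|\ge a]\le8((k\,\mathbb EZ+k^2)/a^2)^{k/2}$, valid for even $4\le k\le r$ [24].

**(F3)** For polynomially many fixed vectors, a scaled random sign matrix with $O(\epsilon^{-2}\ell)$ rows preserves all inner products $\langle z,z'\rangle$ to within $\epsilon\|z\|\|z'\|$, with high probability [25].

**(F4)** A positive definite, symmetric, diagonally dominant system with polynomial condition number can be solved to inverse-polynomial relative error in nearly linear work and polylogarithmic depth, with high probability [26].

The next lemma is the only quantum part of the algorithm. It is a variant of the parallel searches in [13, 14].

**Lemma 4.1 (Listing).** Let $\Omega$ be an index set of polynomial size. Suppose its items are marked by a predicate that uses polylogarithmically many queries, arithmetic operations, lookups in tables of size $\tilde O(r)$, and evaluations of polynomials of degree $\tilde O(r)$. There is an algorithm with cost $\tilde O(r+\sqrt{r|\Omega|})$ and depth $\tilde O(1+\sqrt{|\Omega|/r})$, on $\tilde O(r)$ qubits, that returns $\tilde O(r)$ marked items. With high probability, it returns all marked items if there are at most $r$, and at least $r/2$ distinct ones otherwise.

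*Proof.* Let $B\in[4r,8r)$ be a power of two. If $|\Omega|\le B$, test every item. Otherwise pad $\Omega$ to a binary field, apply a random affine bijection, and cut the field into $B$ equal buckets. Two given items share a bucket with probability at most $1/B$.

Run Grover's search in all buckets simultaneously. By (F1), one iteration of all the searches costs $\tilde O(r)$. After uncomputation, the joint phase oracle is exactly the tensor product of the individual ones. A common random number of iterations, of order at most $\sqrt{|\Omega|/B}$, succeeds with constant probability in each bucket containing a marked item [27]. With $O(\ell)$ verified repetitions, every such bucket yields one.

Among any fixed set of at most $r$ marked items, each has a bucket free of the others with probability at least $3/4$. If the set has $r$ items, at least $r/2$ of them do so with probability at least $1/2$. Repeating with $O(\ell)$ bijections proves both claims. ∎

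## 5 Quantum-accelerated filtering

This section proves the following result.

**Theorem 5.1.** In either oracle model, there is a bounded-error algorithm with cost $\tilde O(|X|\sqrt{|V|})$, on $\tilde O(|X|)$ qubits, that finds a maximum matching of $G$ and decides whether `alldifferent` is satisfiable. If it is, the algorithm also returns a set $V'$ of $\tilde O(|X|)$ values and a vector $y\in[0,1]^{X\cup V'}$ such that

$$R=\{xv\in E:\ v\in V',\ y_x-y_v>3n^{-2}\}.\tag{1}$$

The decision, $V'$ and $y$ are computed in depth $\tilde O(\sqrt{|V|})$. The set $R$ can be listed at cost $\tilde O(\sqrt{|X||V|(|X|+|R|)})$, on $\tilde O(|X|+|R|)$ qubits.

Most of the work concerns a given small set of values.

**Proposition 5.2.** Let $V'\subseteq V$ be given with $|X|+|V'|\le n$, and let $G'$ be the subgraph induced by $X\cup V'$. With high probability, at cost $\tilde O(|X|\sqrt{|V|})$ and depth $\tilde O(\sqrt{|V|})$, on $\tilde O(|X|)$ qubits, one can compute:

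- the matching number of $G'$, and $\tilde O(n)$ edges that contain a maximum matching of $G'$;
- a vector $y$ such that an edge $xv$ of $G'$ is in no maximum matching of $G'$ exactly when $y_x-y_v>3n^{-2}$, and a variable $x$ is outside some minimum cover of $G'$ exactly when $1-y_x>3n^{-2}$.

We will follow a path of fractional covers for $\tilde O(\sqrt n)$ steps, using a barrier supported on $\tilde O(n)$ edges. Quantum search finds the edges that must join the barrier. Searching all of $G'$ at each step would be too expensive, so we design the barrier to make any $k$ consecutive steps matter only to the edges at $\tilde O(k^2)$ known vertices. By Lemma 4.1, searching those edges costs $\tilde O(k\sqrt{n|V|})$, which is affordable on every time scale $k$.

Sections 5.1–5.4 prove the proposition. There we pad $G'$ to $n$ vertices with isolated values, and $c$ and $\mathrm{opt}$ refer to $G'$. Section 5.5 deduces the theorem.

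### 5.1 The barrier

Set $p=\ell^3$, $D=\ell^6$ and $q=\ell^{10}$. The *scales* are $\delta=1,\frac12,\dots,2^{-4\ell}$, and we take one copy of $G'$ per scale. A vertex $i=(u,\delta)$ of a copy is a *node*, and an edge $a=(xv,\delta)$ is a *link*. We write $a=ij$ when $a$ joins nodes $i$ and $j$. There are $n'=O(n\ell)$ nodes, and at most $n^3$ nodes and links together. For a vector $h$ on the vertices of $G'$, let

$$\sigma_a(h)=(h_x-h_v)/\delta.$$

A *state* consists of link weights $w_a\ge0$, real node parameters $\beta_i$, and a number $t\in[-10,n^4]$. A link is *active* if $w_a>0$. Put $W=\sum_aw_a$. A state determines a point and an embedding.

**The point.** Let $y\in(0,1)^n$ minimize the strictly convex function

$$F(y)=t\,c(y)-\sum_u\ln\big(y_u(1-y_u)\big)+\sum_aw_ae^{-\sigma_a(y)}.$$

Write $\sigma_a=\sigma_a(y)$ and $\chi_a=e^{-\sigma_a}$. The Hessian $H$ of $F$ at $y$ defines the norm

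$$\|h\|_H^2=\sum_u\big(y_u^{-2}+(1-y_u)^{-2}\big)h_u^2+\sum_aw_a\chi_a\sigma_a(h)^2.$$

**The embedding.** Let $A$ be the adjacency matrix on the nodes with weights $w$. Define

$$m_i=1+\frac1D\sum_{a\ni i}w_a,\qquad M=\operatorname{diag}(m),\qquad b_i=\beta_i/m_i,$$

$$Y=M^{-1/2}(A+\operatorname{diag}\beta)M^{-1/2},\qquad P=e^Y,\qquad Q=M^{-1/2}PM^{-1/2}.$$

These matrices have one block per scale. The matrix $Q$ is the Gram matrix of the vectors $z_i=P^{1/2}e_i/\sqrt{m_i}$. Its entries are nonnegative, because the off-diagonal entries of $Y$ are. The *deficit* of a link $a=ij$ is

$$d_a=\chi_a-\tfrac12-Q_{ij}.$$

**Definition (Regular state).** A state is regular if

- $|Q_{ii}-1|\le0.01$ for every node;
- $d_a\le0.01$ for every link, and $d_a\ge-0.01$ for every active link;
- $W\le n^2$.

Thus, in a regular state, an edge that is nearly tight at some scale has correlated end vectors at that scale, whether or not its link is active. We need three properties of regular states, all proved in Appendix A.

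**Lemma 5.3 (Bounds).** In a regular state:

(a) every link has $\chi_a\le1.52$, and every active link $a=ij$ has $\chi_a\ge Q_{ij}+0.49$ and $|\sigma_a|\le1$;

(b) $\lambda_{\max}(Y)\le3\ell$, $|b_i|\le2D$ and $\|Y\|\le3D$;

(c) $y_x-y_v\ge-n^{-4}$ on every edge, $c(y)\ge\mathrm{opt}-n^{-3}$, and every minimum cover $y^*$ satisfies

$$t\big(c(y)-\mathrm{opt}\big)+\sum_u\Big(\frac{y_u^*}{y_u}+\frac{1-y_u^*}{1-y_u}\Big)+\sum_aw_a\chi_a\sigma_a(y^*)=2n+\sum_aw_a\chi_a\sigma_a;\tag{2}$$

(d) $W=O(n\ell^2)$.

The second property bounds the motion of all edges by quantities attached to vertices. Given $h$, let $\hat h$ be the diagonal matrix with entry $h_u/\delta$ at node $(u,\delta)$. With $[\cdot,\cdot]$ denoting the commutator, put

$$\kappa_i=\big\|[\hat h,P^{1/2}]e_i\big\|,\qquad \kappa_u=\Big(h_u^2+\sum_\delta\kappa_{(u,\delta)}^2\Big)^{1/2}.$$

**Lemma 5.4 (Locality).** In a regular state, for every $h$:

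(a) $\sum_i\kappa_i^2\le\frac12\sum_aw_a\chi_a\sigma_a(h)^2$, where both sums run over any one scale;

(b) if $a=ij$ has $\sigma_a\le\frac12$, then $|\sigma_a(h)|\le12(\kappa_i+\kappa_j)$;

(c) $\sum_u\kappa_u^2\le\|h\|_H^2$, and every link $a=(xv,\delta)$ satisfies $|\sigma_a(h)|\le48\max(1,\sigma_a)(\kappa_x+\kappa_v)$.

The third property describes the response to a change of state. Along a curve of states with a fixed set of active links, define the *velocity* $\phi$ by $\dot w_a=w_a\phi_a$ and $\dot\beta_i=m_i\phi_i$, and let $\mu_i=\dot m_i/m_i$. The *response* $f$, indexed by all links and nodes, is

$$f_a=p\,\dot d_a,\qquad f_i=-q\,\dot Q_{ii}+b_i\mu_i.$$

It is linear in $(\phi,\dot t)$. Let $\langle\cdot,\cdot\rangle_\pi$ be the inner product with weights $\pi_a=2w_a/p$ and $\pi_i=m_i/q$.

**Lemma 5.5 (Response).** There is a fixed power $\Lambda\ge\ell$ of $\ell$ such that the following hold at every regular state.

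(a) Each of $\|f\|_\infty$, $\|f\|_\pi$, $\|\dot y\|_H$ and $(\sum_i\|\dot z_i\|^2)^{1/2}$ is at most $\Lambda\zeta$, where $\zeta=\|\phi\|_\pi+\sqrt n\,|\dot t|/\max(1,|t|)$.

(b) If $\dot t=0$, then $\langle\phi,f\rangle_\pi\le\frac14\|\phi\|_\pi^2$.

The response may be larger than the velocity that causes it. Part (b) will ensure that it does not undo a correction.

### 5.2 Subroutine: Updating the weights

Put $\eta=\Lambda^{-2}$, $L=30\ell$ and $w_0=n^{-4}$. Each link has a fixed *shift* $\gamma_a$ with $0\le\gamma_a=O(\ell^2)$. This subsection works for any such shifts, and Section 5.3 chooses them. The *score* of a link is $s_a=pd_a+\gamma_a$. For active links and for nodes, define residuals and a potential by

$$\rho_a=s_a-\ln(w_a/w_0),\qquad\rho_i=q(1-Q_{ii})-b_i,\qquad\Psi=\sum_j\cosh\rho_j.$$

Since $\dot b_i=\phi_i-b_i\mu_i$, we have $\dot\rho=f-\phi$.

**Definition (Centered state).** A regular state is centered if $\Psi\le n^{10}$, inactive links have score at most $1$, and active links have score at least $-L+1$.

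In a centered state, $|\rho_j|\le\ln(2n^{10})$ and $w_a/w_0\le n^6$. Hence all scores are at most $L-1$, and all positive weights are at least $n^{-O(1)}$.

We start from $w=0$, $\beta=0$ and $t=-10$. Then $Q=I$, every variable has $y_x>0.9$, and every value has $y_v<0.1$. So $d_a<e^{-0.8}-\frac12<-0.05$, all scores are below $-L$, and the state is centered.

> **Algorithm 1: One step**
>
> **Input:** A centered state, and estimates $\tilde s,\tilde\rho$ of the scores and residuals with error at most $\eta$.
>
> 1. Call an inactive link *entering* if $\tilde s_a\ge0$. Call an active link *leaving* if $\tilde s_a<0$ and $w_a\le w_0$. Let $J$ consist of the nodes and the active links that are not leaving.
> 2. Put $g_j=\sinh\tilde\rho_j$ for $j\in J$. Let $\phi$ maximize $\langle g,\phi\rangle$ over
> $$\mathcal B=\{\phi\in\mathbb R^J:\ \|\phi\|_\infty\le\eta,\ \|\phi\|_\pi\le\eta/(8\Lambda)\}.$$
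> 3. Simultaneously set $w_a\leftarrow w_a(1+\phi_a)$ and $\beta_i\leftarrow\beta_i+m_i\phi_i$ on $J$. Give entering links weight $w_0$ and leaving links weight $0$.
> 4. Set $t\leftarrow\min\{n^4,\ t+\Lambda^{-5}n^{-1/2}\max(1,|t|)\}$.

The value $t=n^4$ is reached after $K=O(\Lambda^5\ell\sqrt n)$ steps.

**Lemma 5.6.** Algorithm 1 produces a centered state. The changes of the point and of the embedding satisfy $\|\Delta y\|_H=O(\eta)$, for both the old and the new Hessian, and $\sum_i\|\Delta z_i\|^2\le1$.

*Proof.* Join the two states by a curve with parameter $\tau\in[0,1]$. Interpolate $t$, $\beta$ and the weights in $J$ linearly. Give an entering link weight $w_0\tau^2$ and a leaving link weight $w_a(1-\tau)^2$. The symbol $\pi$ without an argument refers to $\tau=0$.

On $J$ we have $\pi_j(\tau)=(1+O(\eta))\pi_j$, and the velocity $\phi(\tau)$ satisfies

$$\pi_j(\tau)\phi_j(\tau)=\pi_j\phi_j.\tag{3}$$

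Each entering or leaving link has $\dot w_a^2/w_a\le4w_0$, so together these links add $O(n^{-1/2})$ to $\zeta$. Split the response as $f=f'+f''$, where $f'$ is caused by the velocity on $J$, and $f''$ by the other links and by $\dot t$. While the curve is regular, Lemma 5.5(a) gives

$$\|f'\|_\infty,\ \|f'\|_\pi\le\eta/7,\qquad\|f''\|_\infty,\ \|f''\|_\pi=O(\Lambda^{-4}),\tag{4}$$

with the $\pi$-norms taken on $J$. Thus scores move by at most $\eta$, and residuals in $J$ by at most $2\eta$.

*The curve stays regular.* Suppose it is regular before time $\tau^*$. By continuity, at $\tau^*$ all scores are at most $L$, the scores of initially active and entering links are at least $-L$, and $|\rho_i|\le L$. Lemma 5.3 also gives $|b_i|\le2D$ and $W=O(n\ell^2)$. Now

$$d_a=(s_a-\gamma_a)/p,\qquad 1-Q_{ii}=(\rho_i+b_i)/q.$$

So the regularity conditions hold with $O(1/\ell)$ in place of $0.01$, and with $W<n^2$. They therefore hold in a neighborhood of $\tau^*$, and the whole curve is regular.

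*The potential.* Let $\Gamma=\langle g,\phi\rangle$. The optimality conditions in step 2 give

$$g_j=\alpha\pi_j\phi_j+g_j^\circ,\qquad\alpha\ge0,\qquad g_j^\circ\phi_j=\eta|g_j^\circ|.$$

Hence $\Gamma=\alpha\|\phi\|_\pi^2+\eta\|g^\circ\|_1$. By (3), (4) and Lemma 5.5(b),

$$\langle g,f'\rangle=\alpha\langle\phi(\tau),f'\rangle_{\pi(\tau)}+\langle g^\circ,f'\rangle\le\tfrac{1+O(\eta)}4\,\alpha\|\phi\|_\pi^2+\tfrac\eta7\|g^\circ\|_1\le\Gamma/3.$$

On $J$ we have $f''\in O(1/\Lambda)\mathcal B$, so $\langle g,f''\rangle=O(\Gamma/\Lambda)$. Every term $g_j\phi_j$ is nonnegative, so $\langle g,\phi(\tau)\rangle\ge(1-O(\eta))\Gamma$. Together these give $\langle g,\dot\rho\rangle\le-\frac35\Gamma$.

Next, $\dot\rho\in2\Lambda\mathcal B$ on $J$. Since $\mathcal B$ is invariant under sign changes, $\sum_j|g_j||\dot\rho_j|\le2\Lambda\Gamma$. Also $|\sinh\rho_j(\tau)-g_j|=O(\eta)(|g_j|+1)$. The part $\Psi_J$ of the potential indexed by $J$ therefore satisfies

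$$\dot\Psi_J\le-\tfrac35\Gamma+O(\eta\Lambda)\Gamma+n^3\le-\Gamma/2+n^3.$$

Testing a vector of $\mathcal B$ with one nonzero coordinate, and using $\pi_j\le n^2$, shows that $\Gamma\ge\|g\|_\infty/n^2$.

At the end of the step each entering link has $|\rho_a|=|s_a|\le1+\eta$, so these links add at most $2n^3$ to $\Psi$. If $\Psi_J(0)\ge n^{10}/4$, then $\|g\|_\infty\ge n^7/5$, and $\Psi_J$ falls by more than $2n^3$. Otherwise $\Psi_J(1)\le e^{2\eta}n^{10}/4$. In both cases $\Psi\le n^{10}$ after the step.

*The scores.* A link that ends inactive had $\tilde s_a<0$, so its final score is at most $2\eta$. A link that ends active had either $\tilde s_a\ge0$, or $w_a>w_0$ and hence $s_a\ge\rho_a\ge-\ln(2n^{10})$. Its final score is at least $-L+1$. The new state is centered.

*The displacement.* Lemma 5.5(a) bounds $\|\dot y\|_H$ and $(\sum_i\|\dot z_i\|^2)^{1/2}$ by $\eta$. It remains to compare the Hessians along the curve. The diagonal barrier terms change by a factor $1+O(\eta)$. The terms of links in $J$ change by a bounded factor, by Lemma 5.3(a). By Lemma 5.4(c), entering and leaving links contribute only an $O(n^3w_0)$ fraction of $\|h\|_H^2$. So all these Hessians agree up to a constant factor, and integration finishes the proof. ∎

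### 5.3 Subroutine: Finding the entering links

A *table* stores $y$ and a low-dimensional sketch of every $z_i$, in a fixed format of $\tilde O(n)$ bits. The estimate $\tilde s_a$ is $\gamma_a$ plus a fixed function of the table entries for the two ends of $a$. Appendix B proves the following.

**Lemma 5.7 (Classical work).** Suppose that $\tilde O(n)$ links are active before and after a step, and that the entering links are known. With high probability, $\tilde O(n)$ classical operations in polylogarithmic depth suffice to perform the step and to compute:

(a) a table for the new state that gives all scores and residuals to within $\eta$;

(b) a vector $\nu\ge0$ on the vertices, with $\|\nu\|_2=\tilde O(1)$, such that the step changes the score of each link $(xv,\delta)$ by at most $\nu_x+\nu_v$.

**Choosing the shifts.** Let $r=\tilde O(n)$ be a large constant times the bit length of a table. Use a random polynomial to assign $r$-wise independent uniform words of $B=\Theta(\ell)$ bits to the links. Let $j_a$ be the number of leading zeros in the word of $a$, and put $\gamma_a=Lj_a$. The next lemma holds for all tables at once, so it applies even though the states depend on the shifts.

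**Lemma 5.8 (Sparsity).** With high probability, every table for which all $\tilde s_a\le L$ has at most $r$ links with $\tilde s_a\ge-L$.

*Proof.* If the constant in $B$ is large, all $j_a\le B-3$ with high probability. Fix a table. Let $k_a$ be the least nonnegative integer such that $j_a=k_a$ would give $\tilde s_a\ge-L$. We may disregard links with $k_a>B-3$. Among the others, let $Z$ count those with $j_a\ge k_a$, and let $Z'$ count those with $j_a\ge k_a+3$. Then $\mathbb EZ'=\mathbb EZ/8$.

A link counted by $Z'$ has $\tilde s_a\ge2L$, so a violation requires both $Z>r$ and $Z'=0$. By (F2), the first event has probability $2^{-\Omega(r)}$ if $\mathbb EZ\le r/2$, and the second does otherwise. A union bound over tables completes the proof. ∎

Every centered state has an accurate table, by (F3). It therefore has at most $r$ active links, and at most $r$ links with $\tilde s_a\ge-L$.

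**Candidate lists.** Number the states $0,\dots,K$, and let $\nu^{(k)}$ belong to the step that produces state $k$. Set $\mathcal L_0=\emptyset$.

> **Algorithm 2: Candidate list for state $k\ge1$**
>
> 1. Let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$.
> 2. Let $U_k=\{u:\ \nu_u^{(k'+1)}+\dots+\nu_u^{(k)}>1\}$.
> 3. Use Lemma 4.1 and the table of state $k$ to list the links that have $\tilde s_a\ge-L$ and whose edge meets $U_k$.
> 4. Let $\mathcal L_k$ be the union of this list and $\mathcal L_{k'}$.

Let $\operatorname{ones}(k)\le\ell$ be the number of ones in the binary expansion of $k$. We claim that $\mathcal L_k$ contains every link whose score in state $k$ is at least $-L+1+2\operatorname{ones}(k)$.

For $k=0$ there is no such link. For $k\ge1$, a link of this kind whose edge meets $U_k$ is found in step 3. The score of any other link has changed by at most $2$ since state $k'$. As $\operatorname{ones}(k')=\operatorname{ones}(k)-1$, that link lies in $\mathcal L_{k'}$ by induction.

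In particular, $\mathcal L_k$ contains all entering links. It has at most $\ell r$ elements, so the entering links can be selected from it classically.

**Analysis.** The triangle inequality and Lemma 5.7(b) give $|U_k|=\tilde O(4^j)$. Step 3 searches triples consisting of a vertex of $U_k$, a position in its row, column or list, and a scale. There are $\tilde O(4^j|V|)$ triples, of which at most $2r$ are marked. The predicate makes one query, locates both endpoints in the table by binary search, rejects if either is absent, and evaluates $\tilde s_a$.

By Lemma 4.1, the search has cost $\tilde O(n+2^j\sqrt{n|V|})$ and depth $\tilde O(1+2^j\sqrt{|V|/n})$. The numbers $2^j$ sum to $O(K\log K)=\tilde O(\sqrt n)$ over all steps. Including Lemma 5.7, the whole path has

$$\text{cost }\ \tilde O\big(n^{3/2}+n\sqrt{|V|}\big)=\tilde O\big(|X|\sqrt{|V|}\big),\qquad\text{depth }\ \tilde O\big(\sqrt{|V|}\big),$$

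and uses $\tilde O(n)$ qubits. A union bound covers all randomized subroutines, and we abort any run that exceeds these resources.

### 5.4 Subroutine: Reading the final state

We now finish the proof of Proposition 5.2. At $t=n^4$, the two sums on the left of (2) have nonnegative terms, the first term is at least $-n$, and the right side is at most $2n+W$. Hence each of the two sums is $O(n\ell^2)$, and

$$|c(y)-\mathrm{opt}|=O(\ell^2n^{-3}).\tag{5}$$

**The matching.** Rounding $c(y)$ gives $\mathrm{opt}$. Delete from $G'$ every edge with no active link. The same state is regular for the resulting graph and has the same $y$, so (5) holds for that graph too. Its $\tilde O(n)$ edges therefore contain a maximum matching of $G'$.

**Small gaps.** Obtain $y'$ from $y$ by adding $n^{-4}$ to each variable coordinate and capping at $1$. Then $y'_x\ge y'_v$ on every edge. Thresholding $y'$ at a uniform number in $(0,1)$ gives a cover of expected size $c(y')\le\mathrm{opt}+n^{-2}$. This cover is minimum except with probability at most $n^{-2}$.

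It contains both ends of $xv$ with probability $y'_x-y'_v$, and omits $x$ with probability $1-y'_x$. So $y_x-y_v\le2n^{-2}$ if $xv$ is in a maximum matching, and $1-y_x\le2n^{-2}$ if $x$ is in every minimum cover.

**Large gaps.** If a minimum cover omits $x$, then (2) gives $1/(1-y_x)=O(n\ell^2)$, so $1-y_x>4n^{-2}$.

If $xv$ is in no maximum matching, choose a minimum cover $y^*$ with $y_x^*-y_v^*=1$, and put $h=y^*-y$. Suppose $y_x-y_v\le4n^{-2}$. Take a scale $\delta\in[8n^{-2},16n^{-2}]$. The link $a=(xv,\delta)$ has $\sigma_a\le\frac12$ and $\sigma_a(h)\ge1/(2\delta)$. Active links $a'$ at this scale have $|\sigma_{a'}|\le1$ and $0\le\sigma_{a'}(y^*)\le1/\delta$. Lemma 5.4(a,b), with sums over this scale, gives

$$\delta^{-2}=O\Big(\sum_{a'}w_{a'}\chi_{a'}\sigma_{a'}(h)^2\Big)=O\Big(W+\frac1\delta\sum_{a'}w_{a'}\chi_{a'}\sigma_{a'}(y^*)\Big)=O(n\ell^2/\delta).$$

This contradicts $\delta\le16n^{-2}$. Hence $y_x-y_v>4n^{-2}$.

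The threshold $3n^{-2}$ thus separates the cases, with room for numerical error in $y$. ∎

### 5.5 Subroutine: Selecting values and removing edges

It remains to choose $V'$. Let $N(S)$ be the neighborhood of $S\subseteq X$ in $G$, and put

$$\operatorname{def}_{V'}(S)=|S|-|N(S)\cap V'|.$$

The minimum covers of $G'$ are the sets $(X\setminus S)\cup(N(S)\cap V')$ for which $S$ maximizes $\operatorname{def}_{V'}$. This function is supermodular, so it has a largest maximizer $S(V')$. That set consists of the variables outside some minimum cover, and Proposition 5.2 computes it.

If $V'\subseteq V''$, then $S''=S(V'')$ is contained in $S'=S(V')$, because

$$\operatorname{def}_{V'}(S'\cup S'')-\operatorname{def}_{V'}(S')\ge\operatorname{def}_{V'}(S'')-\operatorname{def}_{V'}(S'\cap S'')\ge\operatorname{def}_{V''}(S'')-\operatorname{def}_{V''}(S'\cap S'')\ge0.$$

Consequently the set $\mathcal E(V')$ of edges from $S(V')$ to $V\setminus V'$ shrinks as $V'$ grows. Let $r_0$ be a large constant times $|X|\log|V|$.

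> **Algorithm 3: Selecting values**
>
> Start with $V'=\emptyset$, and repeat $\lceil\log_2(|X||V|)\rceil+1$ times:
>
> 1. Compute $S(V')$, and let $\mathcal E=\mathcal E(V')$.
> 2. For $j=0,\dots,\lceil\log_2(|X||V|)\rceil$, sample the pairs in $X\times V$ with probability $2^{-j}$, using a fresh $r_0$-wise independent hash. Apply Lemma 4.1 to the sampled edges of $\mathcal E$, and keep at most $r_0$ of those found.
> 3. Add the values of all kept edges to $V'$.

Throughout, $|V'|=O(|X|\log^3|V|)$, as our choice of $n$ requires. Each round is within the cost, depth and qubit bounds of the theorem.

**Each round halves $\mathcal E$.** If $|\mathcal E|\le r_0$, the choice $j=0$ empties it. Otherwise take $j$ with $r_0/4<2^{-j}|\mathcal E|\le r_0/2$. By (F2), at most $r_0$ edges of $\mathcal E$ are sampled, so all of them are kept.

Consider pairs $S\subseteq X$ and $T\subseteq V$, with $|T|\le|X|$, such that at least half of $\mathcal E$ runs from $S$ to $V\setminus T$. There are at most $2^{|X|}(|V|+1)^{|X|}$ such pairs. By (F2) and a union bound, the sample contains one of those edges for every pair. The two uses of (F2) fail with probability at most $|V|^{-10}$.

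Let $V''$ be the enlarged set, and take $S=S(V'')$ and $T=N(S)\cap V''$. Then $|T|\le|S|$, because $\operatorname{def}_{V''}(S)\ge0$. The edges of $\mathcal E$ from $S$ to $V\setminus T$ are exactly those of $\mathcal E(V'')$, and none of them was sampled. Therefore $|\mathcal E(V'')|<|\mathcal E|/2$.

**Proof of Theorem 5.1.** After Algorithm 3, the set $S=S(V')$ has $N(S)\subseteq V'$. The minimum cover $(X\setminus S)\cup N(S)$ of $G'$ then covers $G$, so the two graphs have the same matching number. Apply Proposition 5.2 once more. Running Hopcroft–Karp [5] on the $\tilde O(n)$ edges it returns gives a maximum matching at cost $\tilde O(n^{3/2})$. This sequential computation is not needed for the decision or for $y$.

Suppose the constraint is satisfiable. Then $|N(S)|=|S|$, and every solution matches $S$ onto $N(S)$. There are three kinds of edge $xv$.

- If $x\in S$, then in both $G$ and $G'$ the edge is supported exactly when it lies in a perfect matching between $S$ and $N(S)$.
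- If $x\notin S$ and $v\in N(S)$, the edge is unsupported in both graphs.
- Suppose $x\notin S$ and $v\notin N(S)$. By maximality of $S$, every nonempty $S_1\subseteq X\setminus S$ has more than $|S_1|$ neighbors in $V'\setminus N(S)$. Hall's theorem matches $X\setminus(S\cup\{x\})$ into $V'\setminus(N(S)\cup\{v\})$. So the edge is supported in $G$, and also in $G'$ if $v\in V'$.

Thus $G$ and $G'$ have the same unsupported edges, which proves (1).

To list $R$, apply Lemma 4.1 to the predicate in (1) with $r=n,2n,4n,\dots$, stopping when fewer than $r/2$ edges are returned. At that point the list is complete and $r=O(n+|R|)$. The search space has size $|X||V|$, which gives the stated cost. ∎

### 5.6 A matching lower bound

**Proposition 5.9.** In the matrix model, with $|V|\ge\max(2,|X|)$, every bounded-error algorithm that returns a solution of a satisfiable `alldifferent` constraint makes $\Omega(|X|\sqrt{|V|})$ queries.

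*Proof.* Consider instances whose domains are distinct singletons. Different instances have different unique solutions. Relate two distinct instances if a transposition of two values takes one to the other. Each instance is related to at least $k=|X|(|V|-1)/2$ others.

An entry equal to $1$ changes in at most $|V|-1$ related instances, and an entry equal to $0$ changes in at most one. Ambainis's adversary theorem [28, Theorem 6] gives a lower bound of $\Omega(k/\sqrt l)$, where $l$ bounds the product of these two counts for any related pair and any entry at which the pair differs. Here $l=|V|-1$. ∎

## 6 Conclusions

Given an oracle for the domains, a solution of `alldifferent` and a description of its domain-consistent domains can be computed at cost $\tilde O(|X|\sqrt{|V|})$, with no QRAM for working data. In the matrix model, QRAM could improve this by at most polylogarithmic factors.

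We have not shown optimality in the list model, and it is natural to ask whether cost $\tilde O(\sqrt{|X||E|})$ is possible there without QRAM. Other directions are to reduce the number of qubits and the polylogarithmic factors, and to adapt the barrier to the global cardinality constraint.

## Appendix A: Properties of the barrier

### A.1 Proof of Lemma 5.3

(a) This follows from $0\le Q_{ij}\le1.01$ and the bounds on $d_a$.

(b) We have $\operatorname{tr}P\le1.01(n'+2W/D)\le n^3$, so $\lambda_{\max}(Y)\le3\ell$. Since $-1\le\lambda e^\lambda\le3\ell e^\lambda$ for $\lambda\le3\ell$,

$$-1\le(YP)_{ii}=m_ib_iQ_{ii}+\sum_{a=ij}w_aQ_{ij}\le3\ell\,m_iQ_{ii}.$$

The sum, which runs over the links at $i$, lies in $[0,1.01Dm_i]$. Hence $|b_i|\le2D$. Also $-DM\preceq A\preceq DM$, so $\|Y\|\le3D$.

(c) Part (a) at the smallest scale gives $y_x-y_v\ge-n^{-4}$. Raising the variable coordinates by $n^{-4}$ and capping at $1$ gives a fractional cover, so $c(y)\ge\mathrm{opt}-n^{-3}$. Equation (2) is $\langle\nabla F(y),y^*-y\rangle=0$ written out.

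(d) For $-10\le t\le n^4$, the first term of (2) is at least $-10n$. The other terms on the left are nonnegative, so $\sum_aw_a\chi_a\sigma_a\ge-12n$. As $\sigma e^{-\sigma}\le1-e^{-\sigma}$, we get $\sum_aw_a\chi_a\le W+12n$. By (a),

$$\sum_{a=ij}w_aQ_{ij}\le0.51W+12n.$$

For the vector $\xi_i=\sqrt{P_{ii}}$, it follows that

$$\xi^TY\xi-\operatorname{tr}(YP)=2\sum_{a=ij}w_a\big(\sqrt{Q_{ii}Q_{jj}}-Q_{ij}\big)\ge0.96W-24n.$$

The left side is at most $3\ell\operatorname{tr}P+n'\le3.03\,\ell(n'+2W/D)+n'$. Since $D=\ell^6$, this gives $W=O(n\ell^2)$. ∎

### A.2 Proof of Lemma 5.4

In the rest of this appendix, indices $k,l$ refer to an orthonormal eigenbasis of $Y$, with eigenvalues $\lambda_k$.

(a) Work in the block of one scale. Cauchy–Schwarz, applied to the integral of $\frac12e^{\lambda/2}$, gives

$$(e^{\lambda_k/2}-e^{\lambda_l/2})^2\le\tfrac14(\lambda_k-\lambda_l)(e^{\lambda_k}-e^{\lambda_l}).$$

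Multiply by $\hat h_{kl}^2$ and sum. In terms of the Frobenius inner product,

$$\sum_i\kappa_i^2=\big\|[\hat h,P^{1/2}]\big\|_F^2\le\tfrac14\big\langle[\hat h,Y],[\hat h,P]\big\rangle=\tfrac12\sum_{a=ij}w_aQ_{ij}\,\sigma_a(h)^2.$$

The last equality is computed in the node basis, where $Y_{ij}P_{ij}=w_aQ_{ij}$. Active links have $Q_{ij}\le\chi_a$, which proves (a).

(b) Take entry $ij$ of the identity $[\hat h,P]=[\hat h,P^{1/2}]P^{1/2}+P^{1/2}[\hat h,P^{1/2}]$. The commutator is antisymmetric, so

$$|\sigma_a(h)|\,P_{ij}\le\kappa_i\sqrt{P_{jj}}+\kappa_j\sqrt{P_{ii}}.$$

Dividing by $\sqrt{m_im_j}$ and using $m_i,m_j\ge1$ gives $|\sigma_a(h)|Q_{ij}\le1.01(\kappa_i+\kappa_j)$. Regularity gives $Q_{ij}\ge e^{-1/2}-0.51>0.09$.

(c) The first assertion follows by summing (a) over the scales. For the second, suppose first that $y_x-y_v\le\frac12$. Let $\delta'$ be the least scale with $\delta'\ge\delta$ and $y_x-y_v\le\delta'/2$. Then $\delta'/\delta\le4\max(1,\sigma_a)$, and we apply (b) to the link $(xv,\delta')$. If instead $y_x-y_v>\frac12$, then $1/\delta\le2\sigma_a$, and we use $|h_x-h_v|\le\kappa_x+\kappa_v$. ∎

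### A.3 Proof of Lemma 5.5

In this proof, $\lesssim$ hides a fixed power of $\ell$. Cauchy–Schwarz and $\sum_{a\ni i}w_a\le Dm_i$ give

$$\sum_im_i\mu_i^2\le\frac2D\sum_aw_a\phi_a^2\le\frac pD\|\phi\|_\pi^2.\tag{6}$$

We also write $\mu$ for $\operatorname{diag}(\mu_i)$. With $C=M^{-1/2}(\dot A+\operatorname{diag}\dot\beta)M^{-1/2}$, we have

$$\dot Y=C-\tfrac12(\mu Y+Y\mu).$$

Let $\mathbb E_{kl}$ denote the average over $\lambda$ in the interval between $\lambda_k$ and $\lambda_l$. The derivative of $e^Y$ has entries $\dot Y_{kl}\,\mathbb E_{kl}[e^\lambda]$.

**Motion of the point.** Differentiating $\nabla F(y)=0$ gives, for every $h$,

$$h^TH\dot y=\sum_aw_a\phi_a\chi_a\sigma_a(h)-\dot t\,\langle\nabla c,h\rangle.\tag{7}$$

Since $H\succeq I$, we have $|\langle\nabla c,h\rangle|\le\sqrt n\|h\|_H$. The equation $\nabla F(y)=0$ and Cauchy–Schwarz also give

$$|t\langle\nabla c,h\rangle|\le\big(\sqrt{2n}+\sqrt{2W}\big)\|h\|_H.$$

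Taking $h=\dot y$ in (7) and using $W=O(n\ell^2)$ yields $\|\dot y\|_H\lesssim\zeta$. Now $\dot\chi_a=-\chi_a\sigma_a(\dot y)$, so $\sum_aw_a\dot\chi_a^2\le2\|\dot y\|_H^2$. The quantity $\chi_a\max(1,\sigma_a)$ is bounded, so Lemma 5.4(c) gives $|\dot\chi_a|=O(\|\dot y\|_H)$ for every link.

**Motion of the embedding.** The derivative of $P^{1/2}$ has entries $\frac12\dot Y_{kl}\mathbb E_{kl}[e^{\lambda/2}]$. Its squared Frobenius norm is at most

$$\tfrac18\sum_{k,l}\dot Y_{kl}^2(e^{\lambda_k}+e^{\lambda_l})=\tfrac14\|P^{1/2}\dot Y\|_F^2.$$

Column $i$ of $P^{1/2}$ has norm at most $1.01\sqrt{m_i}$. So column $j$ of $P^{1/2}\dot Y$ has norm at most

$$1.01\Big(\sqrt{m_j}\,|\phi_j-b_j\mu_j|+\frac1{\sqrt{m_j}}\sum_{a=ij}w_a\Big|\phi_a-\frac{\mu_i+\mu_j}2\Big|\Big),$$

where the sum runs over the links at $j$. Square this, apply Cauchy–Schwarz with $\sum_{a\ni j}w_a\le Dm_j$, and sum over $j$. By (6),

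$$\|P^{1/2}\dot Y\|_F^2=O\Big(\sum_im_i\phi_i^2+D\sum_aw_a\phi_a^2+D^2\sum_im_i\mu_i^2\Big)\lesssim\zeta^2.$$

The vector $\sqrt{m_i}\,\dot z_i$ is column $i$ of the derivative of $P^{1/2}$, minus $\frac12\sqrt{m_i}\mu_iz_i$. Hence $\sum_im_i\|\dot z_i\|^2\lesssim\zeta^2$.

Finally, $|\dot Q_{ij}|\le1.01(\|\dot z_i\|+\|\dot z_j\|)$. It follows that $\max_{i,j}\dot Q_{ij}^2$, $\sum_im_i\dot Q_{ii}^2$ and $\sum_{a=ij}w_a\dot Q_{ij}^2$ are all $\lesssim\zeta^2$. Together with (6) and the bounds on $\dot\chi_a$, this proves (a).

**The one-sided bound.** Let $\dot t=0$. By the definitions,

$$\langle\phi,f\rangle_\pi=2\sum_a\dot w_a\dot\chi_a-\big\langle C,M^{1/2}\dot QM^{1/2}\big\rangle+\frac1q\sum_im_i\phi_ib_i\mu_i.\tag{8}$$

By (7), the first term equals $-2\|\dot y\|_H^2\le0$. By (6) and $|b_i|\le2D$, the last is at most

$$2\sqrt{Dp/q}\,\|\phi\|_\pi^2=2\ell^{-1/2}\|\phi\|_\pi^2.$$

For the middle term, $M^{1/2}\dot QM^{1/2}=\dot P-\frac12(\mu P+P\mu)$. Direct integration gives

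$$\tfrac12(\lambda_k+\lambda_l)\,\mathbb E_{kl}[e^\lambda]+\tfrac12(e^{\lambda_k}+e^{\lambda_l})=\mathbb E_{kl}[(1+\lambda)e^\lambda].$$

So entry $kl$ of $M^{1/2}\dot QM^{1/2}$ is $\mathbb E_{kl}\big[e^\lambda\big(C_{kl}-(1+\lambda)\mu_{kl}\big)\big]$. Completing the square,

$$-\big\langle C,M^{1/2}\dot QM^{1/2}\big\rangle\le\tfrac14\sum_{k,l}\mu_{kl}^2\,\mathbb E_{kl}[(1+\lambda)^2e^\lambda].$$

For $\lambda\le3\ell$ we have $(1+\lambda)^2e^\lambda=O(\ell^2)(1+e^\lambda)$. The right side is therefore at most

$$O(\ell^2)\sum_{k,l}\mu_{kl}^2(1+e^{\lambda_k}+e^{\lambda_l})=O(\ell^2)\sum_i\mu_i^2(1+2P_{ii})=O(\ell^2p/D)\|\phi\|_\pi^2,$$

by (6). Since $\ell^2p/D=1/\ell$, the expression (8) is at most $O(\ell^{-1/2})\|\phi\|_\pi^2$. This proves (b) for large $n$. ∎

## Appendix B: Classical implementation of a step

We prove Lemma 5.7.

**The velocity.** The maximizer in Algorithm 1 is $\eta\operatorname{sign}(g)$ if that vector lies in $\mathcal B$. Otherwise it is obtained by clipping $g_j/(\alpha\pi_j)$ to $[-\eta,\eta]$, where $\alpha$ makes the $\pi$-norm constraint tight. Bisection finds $\alpha$ to inverse-polynomial accuracy in $O(\ell)$ rounds.

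**The point.** Let $y$ and $H$ belong to the new state. By Lemmas 5.3(a) and 5.4(c), every active link has $|\sigma_a(h)|\le96\|h\|_H$. So the Hessian of $F$ lies between $0.9H$ and $1.1H$ throughout an $H$-ball of small constant radius about $y$. In that ball, a Newton step with a sufficiently accurate linear solve halves the $H$-distance to $y$.

By Lemma 5.6, the previous point lies in the ball. Thus $O(\ell)$ Newton steps give any required inverse-polynomial accuracy. Each Hessian is a positive diagonal matrix plus a graph Laplacian with $\tilde O(n)$ nonzero entries. Its condition number is polynomial, because $\nabla F(y)=0$ bounds $1/y_u$ and $1/(1-y_u)$ by $n^{O(1)}$. Hence (F4) applies.

**The table.** Draw a fresh matrix $\Pi$ as in (F3), with $\epsilon=\eta/(10q)$, and store $y$ and the vectors $\Pi z_i$. These vectors are the columns of $\Pi e^{Y/2}M^{-1/2}$. The matrix $Y$ has $\tilde O(n)$ nonzero entries and norm at most $3D$, so $O(D)$ terms of the Taylor series suffice. This takes polylogarithmically many sparse matrix-vector products. The sketches give every $Q_{ij}$ to within $\eta/(5q)$, and therefore every score and residual to within $\eta$.

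**The vector $\nu$.** Put $h=\Delta y$, and define $\kappa_u$ in the old state. Lemmas 5.4(c) and 5.6 give $\sum_u\kappa_u^2=O(\eta^2)$. In particular, $|\sigma_a(h)|\le\frac12\max(1,\sigma_a)$ for every link. For $a=ij=(xv,\delta)$ we obtain

$$|\Delta\chi_a|\le|\sigma_a(h)|\,e^{-\sigma_a+|\sigma_a(h)|}=O(\kappa_x+\kappa_v),\qquad|\Delta Q_{ij}|\le1.01\big(\|\Delta z_i\|+\|\Delta z_j\|\big).$$

So a large constant times

$$p\Big(\kappa_u+\sum_\delta\|\Delta z_{(u,\delta)}\|+\frac1n\Big)$$

has the two properties required of $\nu_u$.

It suffices to know this quantity within a constant factor, and the term $1/n$ absorbs numerical error. The numbers $\kappa_i$ are the column norms of $\hat hP^{1/2}-P^{1/2}\hat h$. The numbers $\|\Delta z_i\|$ are the column norms of the difference between the new and old matrices $P^{1/2}M^{-1/2}$. A fresh sketch (F3) estimates both, using the same Taylor expansions as above.

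Every operation in this appendix takes $\tilde O(n)$ work and polylogarithmic depth. ∎
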